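# Optimising the linear R2 utility via scalarised problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective problem can be attacked by solving scalarised problems or by maximising a utility over sets of solutions. The R2 utilities relate these two approaches, and the greedy algorithm attains a fraction $1-1/e$ of the best R2 utility of $P$ solutions. The greedy step, however, is not itself a scalarised problem. We determine how much utility can be obtained from a solver for the scalarised problems alone, in the case of linear scalarisations, uniform weights on the simplex and $M$ non-negative objectives. For every compact set of feasible objective vectors and every fixed $\epsilon>0$, a randomised algorithm attains the fraction $1-1/e-\epsilon$ in expectation, with running time and number of solver calls polynomial in both $M$ and $P$. This is sharp. An algorithm that sees the problem only through the solver needs $M^{\Omega(\log P)}$ calls in the worst case to attain $1-1/e+\epsilon$, whilst $M^{O(\log P)}$ calls suffice for $1-\epsilon$. More generally, if $P^\beta$ solutions may be returned for a fixed $\beta\ge1$, then the threshold is exactly $\beta(1-e^{-1/\beta})$.

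## 1 Introduction

A decision maker with many objectives can inspect only a limited number of candidate decisions. The feasible decisions might be all the policies of a Markov decision process or all the matchings of a graph, so they cannot be listed. What is usually available is a solver that optimises any given weighted sum of the objectives. It is natural to ask how good a shortlist such a solver can produce.

Tu, Kantas, Lee and Shafei [18] measure the quality of a shortlist by an R2 utility, which is the expected best scalarised value. They show that these utilities are monotone and submodular, so that the greedy guarantee of $1-1/e$ applies. They also suggest that algorithms which optimise a utility could be converted into algorithms which solve scalarised problems [18, Section 6.6]. Their guarantee does not provide this conversion, because each greedy step maximises an expected improvement over the whole feasible set. For linear scalarisations, that means maximising a convex function.

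In this paper, we settle the conversion problem for the linear R2 utility with uniform weights and non-negative objectives. Polynomially many solver calls cannot implement the greedy step, even approximately. Nevertheless, a different algorithm recovers the guarantee of $1-1/e$, up to any fixed error, in time polynomial in the number of objectives and the size of the shortlist. No larger constant is possible when the problem is accessed only through the solver. The degree of our polynomial is large, so we also give a simple algorithm with ratio $1/5$ that makes far fewer calls.

### 1.1 Structure of the paper

Section 2 defines the solver and the utility. Section 3 states the performance guarantees and compares them with earlier work. Section 4 describes the algorithm, and Section 5 lists some open problems. The proofs are collected in Appendix A.

## 2 Preliminaries

Consider the maximisation of $f:\mathbb X\to\mathbb R^M$ with $M\geq2$, and let $P\geq 2$ be the size of the shortlist. We write $[M]=\{1,\dots,M\}$, use $\preceq$ for the coordinatewise order, and denote the indicator vector of $T\subseteq[M]$ by $\mathbf 1_T$. Products of vectors are taken coordinatewise, and logarithms are natural.

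**Assumption 2.1 (Non-negative objectives).** The set $\mathbb Y=f(\mathbb X)$ is a non-empty compact subset of $\mathbb R^M_{\geq0}$.

No convexity or smoothness is assumed.

### 2.1 Scalarisation perspective

**Definition 2.1 (Weighted-sum oracle).** Let $\alpha\in(0,1]$. Given $\mathbf c\in\mathbb R^M_{\geq0}$, an *$\alpha$-oracle* returns a solution and its objective vector $\mathbf y\in\mathbb Y$, where
$$\langle\mathbf c,\mathbf y\rangle\geq\alpha\max_{\mathbf y'\in\mathbb Y}\langle\mathbf c,\mathbf y'\rangle .$$
The oracle is *exact* if $\alpha=1$.

An algorithm is given $M$, $P$ and $\alpha$. It learns about $\mathbb Y$ only through the oracle, and must output a subset of $\mathbb Y$. A *step* is an oracle call, an arithmetic operation, a comparison or a uniform random draw.

### 2.2 Utility perspective

The linear R2 utility of a finite set $Y$ is $\mathbb E[\max_{\mathbf y\in Y}\langle\boldsymbol\theta,\mathbf y\rangle]$, where $\boldsymbol\theta$ is uniform on the simplex $\Delta^{M-1}$ [8, 18]. In multi-objective reinforcement learning it is called the expected utility metric [20].

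Throughout, $\mathbf w$ denotes a vector of $M$ independent standard exponential variables. The vector $\mathbf w/\|\mathbf w\|_1$ is uniform on the simplex and independent of $\|\mathbf w\|_1$. Hence
$$U(Y):=\mathbb E\Big[\max_{\mathbf y\in Y}\langle\mathbf w,\mathbf y\rangle\Big]$$
is $M$ times the linear R2 utility, and we work with $U$. We write
$$U^*_P(\mathcal L)=\max_{Y\subseteq\mathcal L,\ |Y|\leq P}U(Y),\qquad U_P^*=U^*_P(\mathbb Y).$$
Note that $U_1^*=\max_{\mathbf y\in\mathbb Y}\|\mathbf y\|_1$ and $U_1^*\leq U_P^*\leq PU_1^*$.

**Greedy guarantee.** For a non-negative monotone submodular function, $N$ exact greedy steps attain at least $1-e^{-N/P}$ times the best value of $P$ points [15]. This applies to every non-negative R2 utility and to its Monte Carlo estimates [18].

The usual way to use an oracle is random scalarisation, which draws the queries from the weight distribution [12, 16, 19]. This gives no constant ratio, even when the best $P$ answers are selected afterwards.

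**Example 2.1 (Random scalarisation).** Fix $a\geq1$, and let $P=M$ be large and $k=\lceil\sqrt M\rceil$. Let $\mathbb Y$ consist of the unit vectors and the vectors $3(a+2)\mathbf 1_S/k$ with $|S|=k$. The unit vectors give $U_P^*\geq\log M$. With probability $1-O(M^{-a-1})$, every entry of $\mathbf w$ is below $(a+2)\log M$ and at least $k$ entries exceed $\frac13\log M$. An exact oracle then returns a vector of the second kind. By Lemma A.1, any $M$ such vectors have utility at most $3(a+2)+o(1)$. Thus $M^a$ random queries attain only the ratio $O(a/\log M)$.

## 3 Performance guarantees

As in the greedy guarantee, we allow the algorithm to return $N\geq P$ points. For $\beta\geq1$, define
$$N=\lfloor P^\beta\rfloor,\qquad \kappa(\beta)=\beta\,(1-e^{-1/\beta})<1 .$$
The main case is $\beta=1$, where $N=P$ and $\kappa(1)=1-1/e$.

**Theorem 3.1 (Polynomial guarantee).** For every $\beta\geq1$ and $\epsilon>0$, there are a constant $C$ and a randomised algorithm with the following property. Given an $\alpha$-oracle for any set satisfying Assumption 2.1, the algorithm takes at most $(MP/\alpha)^C$ steps and outputs a set $Y$ of at most $N$ oracle answers with
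$$\mathbb E[U(Y)]\geq\alpha\,(\kappa(\beta)-\epsilon)\,U_P^* .$$

**Theorem 3.2 (Matching lower bound).** For every $\beta\geq1$ and $\epsilon>0$, there is a constant $c>0$ such that the following holds for all sufficiently large $P$ and some $M=\Theta(P\log P)$. For every randomised algorithm that makes at most $M^{c\log P}$ calls and outputs a set $Y$ of at most $N$ points, there are a finite set $\mathbb Y\subset\mathbb R^M_{\geq0}$ and an exact oracle for which
$$\mathbb E[U(Y)]\leq(\kappa(\beta)+\epsilon)\,U_P^* .$$

The first of the next two results shows that the exponent in Theorem 3.2 has the right order. The second trades accuracy for fewer calls.

**Proposition 3.3 (Quasi-polynomial guarantee).** Under Assumption 2.1, for every fixed $\epsilon>0$, one can find at most $P$ points with expected utility at least $\alpha(1-\epsilon)U_P^*$ in $(M/\alpha)^{O(\log P)}$ steps.

**Proposition 3.4 (Lattice guarantee).** Under Assumption 2.1, one can find at most $P$ points with expected utility at least $\alpha U_P^*/5$ using $O(\alpha^{-2}M^2P\log(P/\alpha))$ calls and polynomially many other steps.

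**Origin of the constant.** The threshold $1-1/e$ comes from the tail of the weights and not from submodularity. Suppose that a solution scores one on $h$ objectives and zero on the rest. For $x>1$, its weighted sum exceeds $xh$ with probability about $e^{-(x-1-\log x)h}$. So $P=e^{(x-1-\log x)h}$ such solutions with disjoint supports have utility about $xh$. A polynomial search can match their mean value $h$ and a few of their objectives, which are worth a further $\log P$. The resulting ratio is $(x-\log x)/x$, and this is smallest at $x=e$. Theorem 3.1 shows that no feasible set is worse.

**Remark 3.1 (Greedy step).** Fix an integer $a\ge1$. Suppose that polynomially many calls could always find a point whose gain is at least $P^{-a}$ times the largest gain. Then $P^{a+2}$ such steps would attain the ratio $1-e^{-P}$, contradicting Theorem 3.2 with $\beta=a+2$.

### 3.1 Special cases

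**Planning and combinatorial problems.** Exact polynomial-time oracles exist for finite Markov decision processes with $M$ non-negative rewards. They also exist for matchings and matroid bases with $M$ non-negative additive objectives. Theorem 3.1 gives the ratio $1-1/e-\epsilon$ for each of these problems, with $M$ and $P$ part of the input. If the weighted-sum problem can only be approximated, then its ratio $\alpha$ multiplies the guarantee.

**Ranked objectives.** Suppose that the weights are $A\boldsymbol\theta$ for a known non-negative matrix $A$. Replacing $f$ by $A^\top f$ reduces this case to ours. In particular, the positive results hold for weights that are uniform subject to an importance ranking $\theta^{(1)}\geq\dots\geq\theta^{(M)}$, because this region is a simplex.

**Arbitrary weights.** Some restriction on the weights is necessary. If they are uniform on the vertices of the simplex, then polynomially many calls give no constant ratio (Remark A.1).

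### 3.2 Discussion

**Earlier guarantees.** The greedy bounds of Tu et al. [18] and Emmerich [7] require either an explicit list of candidates or a solver for the greedy step. Diakonikolas and Yannakakis [5] use a weighted-sum solver to approximate the optimum for every weight vector, in time polynomial for fixed $M$. Kim et al. [10] pursue a similar coverage goal for language-model policies. Our comparison is with the best set of a prescribed size, and this permits a polynomial dependence on $M$.

Choosing $P$ solutions for a distribution of linear objectives is a segmentation problem in the sense of Kleinberg, Papadimitriou and Raghavan [11]. The closest result that we know is due to Drygala et al. [6], who obtain a constant ratio for matroids with independent Bernoulli weights. Their weight distribution differs from ours, so neither result contains the other. We are not aware of an earlier constant ratio for uniform weights and general feasible sets in time polynomial in $M$ and $P$.

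**Borrowed tools.** Our feasibility test is a form of Blackwell's approachability algorithm [3], used with an approximate oracle in the spirit of Carr and Vempala [4]. We grow sets one element at a time, as in frequent itemset mining [1]. Lemma A.3 is a version of known inequalities between random weighted maxima and counting [2, 9]. Lemma A.4 follows from Nelson's hypercontractivity theorem [13], and Lemma A.5 is a random coding argument of the kind introduced by Shannon [17]. Hiding a random optimum from an oracle goes back at least to Nemhauser and Wolsey [14].

## 4 Optimisation algorithm

The algorithm first calls the oracle and records every answer in a list $\mathcal L$. It then selects $N$ points from this list. From now on, $\ell=\log P$, and $\epsilon$ is a small parameter whose reciprocal is an integer.

**Guessing the scale.** The call $\mathbf c=\mathbf 1$ returns a point of utility $\mu_0\in[\alpha U_1^*,U_1^*]$. We may assume that $\mu_0>0$. One of the $O(\log(P/\alpha))$ numbers $V=1.01^j\mu_0$, with $0\le j\le\lceil\log_{1.01}(P/\alpha)\rceil$, satisfies
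$$U_P^*\leq V\leq1.01\,U_P^*. \tag{1}$$
We run the search for each of these values and pool the answers.

### 4.1 Certifying target vectors

Let $Q$ be a polytope of non-negative vectors whose $L^1$-norms are at most $2V$. To *test* $Q$, reject it if it is empty. Otherwise, set $\mathbf c=\mathbf 0$ and repeat the following $n_0=\lceil18M/(\alpha\epsilon)^2\rceil$ times.

1. Let $\mathbf v$ minimise $\langle\mathbf c,\cdot\rangle$ over $Q$, and let $\mathbf y$ be the oracle's answer to $\mathbf c$.
2. If $\langle\mathbf c,\mathbf y\rangle<\alpha\langle\mathbf c,\mathbf v\rangle$, then reject $Q$. Otherwise, replace $\mathbf c$ by $(\mathbf c+\alpha\mathbf v-\mathbf y)_+$.

If no round rejects, then the test *accepts* and returns the average of the vectors $\mathbf v$, which lies in $Q$. We call a non-negative vector *certified* if it is weakly dominated by a returned vector. All our polytopes are boxes with bounds on the coordinate sum, so the minimisation only requires sorting.

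**Lemma 4.1 (Certification).** Suppose that (1) holds.

(i) The test accepts whenever $Q$ contains a vector that is weakly dominated by a point of $\mathbb Y$.

(ii) Every set $Y$ of at most $N$ certified vectors satisfies $U_N^*(\mathcal L)\geq\alpha(U(Y)-\epsilon V)$.

### 4.2 Building the list

The search tries to locate the large coordinates of each optimal point, from the largest downwards. If there are few possible locations at some height, then it enumerates them. If there are many, then it keeps a large family of them, and this variety compensates for the coordinates that are never found. The parameters are
$$H=\epsilon^{-2},\qquad \bar\tau=V/\ell,\qquad\delta=\bar\tau/H,\qquad n=P^{H^2},\qquad b=\lceil2H^3\ell\rceil .$$
In particular, $\delta\ell=\epsilon^2V$ and $V/\delta=H\ell$.

Each node of the search tree carries a set of objectives $B\subseteq[M]$. A *guess* at $B$ is a triple $(\mathbf k,\tau,\mu)$ with the following entries.

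- The vector $\mathbf k\succeq\mathbf 0$ is supported on $B$, its entries are multiples of $\epsilon V/b$, and $\|\mathbf k\|_1\leq V$.
- The height $\tau$ lies in $\{0,\delta,\dots,\bar\tau\}$.
- The mass $\mu$ lies in $\{0,\epsilon V,\dots,V\}$.

For a guess and a set $T\subseteq[M]\setminus B$, let
$$Q_T=\{\mathbf k+\mathbf z:\ \tau\mathbf 1_T\preceq\mathbf z\preceq\bar\tau\mathbf 1_{[M]\setminus B},\ \ \mu\leq\|\mathbf z\|_1\leq V\}.$$

**Algorithm 1.** Start from the root $B=\emptyset$ at depth zero. At every node of depth at most $2H^2$, process each guess as follows.

1. Test $Q_\emptyset$. If $\tau>0$, then whenever $Q_T$ is accepted, also test every untested $Q_{T\cup\{m\}}$ with $m\notin B$. Stop when $n$ sets have been accepted or nothing remains to be tested. Write $\mathbf k+\mathbf z_T$ for the vector returned for $T$.
2. If $n$ sets were accepted, call the guess *saturated* and call the $n$ vectors $\mathbf z_T$ its *family*. A guess with $\tau=0$ is also saturated if $Q_\emptyset$ is accepted. Its family is then $n$ copies of $\mathbf z_\emptyset$.
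3. If the guess is saturated, let $\bar{\mathbf z}$ be the average of its family, and create the child $B\cup\{m:\bar z^{(m)}>\delta\}$. Otherwise, create a child $B\cup T$ for every accepted $T$.

The child of a saturated guess forces later families to avoid the objectives on which the current family concentrates. As a result, an average of successive families has only small coordinates.

**Proposition 4.2 (List guarantee).** Fix $\beta\geq1$ and $\epsilon\leq1/(8\beta)$. Algorithm 1 takes $(MP/\alpha)^{O(1)}$ steps for any $V>0$. If (1) holds and $P\geq P_0(\beta,\epsilon)$, then
$$U_N^*(\mathcal L)\geq\alpha\big(\kappa(\beta)U_P^*-16\epsilon V\big).$$

### 4.3 Selecting from the list

Applying the greedy guarantee with $N$ steps would cost a second factor of $1-1/e$. To avoid this, we take about $N\log(1/\epsilon)$ greedy steps on the list. We then draw $N$ random weight vectors and keep the best greedy point for each.

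**Lemma 4.3 (Selection).** Fix $\epsilon\le1/8$. Given a finite list $\mathcal L\subset\mathbb R^M_{\geq0}$ and an integer $N$, one can select at most $N$ points with expected utility at least $(1-9\epsilon)U_N^*(\mathcal L)$, in a number of steps polynomial in $|\mathcal L|$, $M$ and $N$.

## 5 Summary and future work

For the linear R2 utility with uniform weights and non-negative objectives, we have found the best ratio attainable with polynomially many weighted-sum problems. It coincides with the greedy guarantee when $N=P$. For larger shortlists it improves much more slowly, since it depends on $\log N/\log P$ in place of $N/P$.

**Running time.** The exponent in Theorem 3.1 is far too large for practical use. It would be useful to know which ratios between $1/5$ and $1-1/e$ can be reached with a number of calls that is nearly linear in $P$.

**Structured problems.** Theorem 3.2 concerns oracle access. An algorithm that uses the structure of a particular problem, such as a Markov decision process, might do better.

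**Other utilities.** Our proofs rely on linearity and on the exponential representation of the weights. They do not cover the Chebyshev or hypervolume utilities, nor multiplicative guarantees for minimisation.

## A Proof of results

### A.1 Exponential weights

**Lemma A.1 (Maxima).** Let $\mathbf r_1,\dots,\mathbf r_n\succeq\mathbf 0$ satisfy $\|\mathbf r_i\|_\infty\leq\tau$ and $\|\mathbf r_i\|_1\leq\mu$. Then
$$\mathbb E\max_i\langle\mathbf w-\mathbf 1,\mathbf r_i\rangle\leq\sqrt{2\tau\mu\log n}+\tau\log n,\qquad \mathbb E\max_i\langle\mathbf 1-\mathbf w,\mathbf r_i\rangle\leq\sqrt{2\tau\mu\log n}.$$

*Proof.* For a standard exponential $w$, we have $\log\mathbb Ee^{\lambda(w-1)}=-\lambda-\log(1-\lambda)$. This is at most $\lambda^2/(2(1-\lambda))$ for $0\leq\lambda<1$, and at most $\lambda^2/2$ for $\lambda\leq0$. Also, $\|\mathbf r_i\|_2^2\leq\tau\mu$. For any random variables $X_i$ and $\lambda>0$,
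$$\mathbb E\max_iX_i\leq\lambda^{-1}\log\sum_i\mathbb Ee^{\lambda X_i}.$$
Taking $1/\lambda=\tau+s$ bounds the first expectation by $(\tau+s)\log n+\tau\mu/(2s)$. Taking $1/\lambda=s$ bounds the second by $s\log n+\tau\mu/(2s)$. Now optimise over $s>0$. ∎

**Lemma A.2 (Decoupling).** For each $i\leq P$, let $\mathbf k_i,\mathbf r_i\succeq\mathbf 0$ have disjoint supports, and let $\tau_i>0$ satisfy $\|\mathbf r_i\|_\infty\leq\tau_i$. Let $\zeta_1,\dots,\zeta_P$ be standard exponentials, independent of each other and of $\mathbf w$. Then
$$\kappa(\beta)\,U(\{\mathbf k_i+\mathbf r_i\}_i)\leq\mathbb E\max_i\big(\langle\mathbf w,\mathbf k_i\rangle+\|\mathbf r_i\|_1+\beta\tau_i\zeta_i\big).$$

*Proof.* Fix $m$ and condition on every variable except $w^{(m)}$. Each index $i$ with $r_i^{(m)}>0$ contributes a non-decreasing function of $w^{(m)}$ to the maximum. The remaining indices together contribute one more such function. The events that these functions are at most $s$ are nested, so the probability of their intersection is at least the product of their probabilities.

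Therefore, giving each $i$ with $r_i^{(m)}>0$ its own independent copy of $w^{(m)}$ cannot decrease the expected maximum. The terms $\langle\mathbf w,\mathbf k_i\rangle$ are unaffected, because the supports are disjoint. Doing this for each $m$ in turn gives
$$U(\{\mathbf k_i+\mathbf r_i\}_i)\leq\mathbb E\max_i(\langle\mathbf w,\mathbf k_i\rangle+\xi_i),$$
where the $\xi_i$ are independent of each other and of $\mathbf w$, and $\xi_i$ has the law of $\langle\mathbf w,\mathbf r_i\rangle$.

Put $a=1-e^{-1/\beta}$, so that $\kappa=\kappa(\beta)=a\beta$. By convexity, $-\log(1-x)\leq x/\kappa$ on $[0,a]$. With $\lambda=a/\tau_i$, this gives $\log\mathbb Ee^{\lambda\xi_i}\leq\lambda\|\mathbf r_i\|_1/\kappa$. Markov's inequality yields
$$\mathbb P[\kappa\xi_i>\|\mathbf r_i\|_1+\beta\tau_is]\leq e^{-s}\qquad(s\ge0).$$
So $\kappa\xi_i$ is stochastically dominated by $\|\mathbf r_i\|_1+\beta\tau_i\zeta_i$. The claim follows since $\kappa\leq1$. ∎

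**Lemma A.3 (Counting).** Let $\mathcal F$ be a set of $n$ distinct non-negative integer vectors. There is a map $\mathbf u(\mathbf w)$, uniformly distributed on $\mathcal F$, with $\mathbb E\langle\mathbf w,\mathbf u(\mathbf w)\rangle\geq\log n$. In particular, $U(\mathcal F)\geq\log n$.

*Proof.* Generate the coordinates in order. Given the earlier coordinates, let $q_j$ be the conditional probability, under the uniform law, that coordinate $m$ is at least $j$. Set
$$u^{(m)}=\#\{j\geq1:w^{(m)}>\log(1/q_j)\}.$$
This has the required conditional law. The conditional mean of $w^{(m)}u^{(m)}$ is $\sum_jq_j(1+\log(1/q_j))$. Since $-(1-q)\log(1-q)\leq q$, each summand is at least the entropy of the indicator of $\{u^{(m)}\geq j\}$. These indicators determine $u^{(m)}$, so the sum is at least its conditional entropy. By the chain rule, the expected conditional entropies add up to $\log n$. ∎

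### A.2 Noise and sampling

Let $\mathbf g$ and $\mathbf g^\circ$ be independent vectors of $M$ independent standard complex Gaussians. The vector $|\mathbf g|^2$ of squared moduli has the law of $\mathbf w$. For $\vartheta\in[0,1]$, so does
$$\tilde{\mathbf w}=|\tilde{\mathbf g}|^2,\qquad\tilde{\mathbf g}=\sqrt\vartheta\,\mathbf g+\sqrt{1-\vartheta}\,\mathbf g^\circ. \tag{2}$$
The pair $(\mathbf g,\tilde{\mathbf g})$ is exchangeable, and hence
$$\mathbb E\big[|\mathbf g|^2\bigm|\tilde{\mathbf w}\big]=\vartheta\tilde{\mathbf w}+(1-\vartheta)\mathbf 1. \tag{3}$$
Nelson's theorem [13] states that, for bounded measurable $F$ and $\gamma>0$,
$$\|\mathbb E[F(\tilde{\mathbf g})\mid\mathbf g]\|_{L^{1+\gamma}}\leq\|F(\tilde{\mathbf g})\|_{L^{1+\vartheta\gamma}}.$$

**Lemma A.4 (Noise).** Let $Z$ be a function of $\tilde{\mathbf w}$ with at most $n$ values. Put $p_z=\mathbb P[Z=z]$ and $\pi_z=\mathbb P[Z=z\mid\mathbf g]$. Then, for $\gamma\in(0,1]$,
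$$\mathbb P[\pi_Z>n^{\vartheta+2\gamma}p_Z]\leq n^{-\gamma^2}.$$

*Proof.* Apply Nelson's theorem to the indicator of each value of positive probability. This gives
$$\mathbb E(\pi_Z/p_Z)^\gamma=\sum_zp_z^{-\gamma}\,\mathbb E\pi_z^{1+\gamma}\leq\sum_zp_z^a,\qquad a=\frac{1-\vartheta\gamma^2}{1+\vartheta\gamma}\in[0,1].$$
By concavity the last sum is at most $n^{1-a}$, and $1-a\leq\gamma\vartheta+\gamma^2$. Markov's inequality completes the proof. ∎

**Lemma A.5 (Sampling).** Let $\mathbf w$ be a function of a random variable $G$. Let $Z$ be a random index with at most $n$ values, and put $\pi_z=\mathbb P[Z=z\mid G]$. Let the vectors $\mathbf y_z\succeq\mathbf 0$ satisfy $\|\mathbf y_z\|_1\leq\mu$. Suppose that a probability vector $p$ satisfies $\mathbb P[\pi_Z>\epsilon Np_Z]\leq q$ for some integer $N$ and $q\in(0,1]$. Then the set $Y$ indexed by $N$ independent draws from $p$ satisfies
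$$\mathbb E[U(Y)]\geq(1-\epsilon)\,\mathbb E\langle\mathbf w,\mathbf y_Z\rangle-\mu q\log(en/q).$$

*Proof.* Fix $G$ and $s\geq0$. Let $x$ be the $\pi$-mass of the indices satisfying both $\langle\mathbf w,\mathbf y_z\rangle>s$ and $\pi_z\leq\epsilon Np_z$. Their $p$-mass is at least $x/(\epsilon N)$. So one of them is drawn with probability at least $1-e^{-x/\epsilon}\geq(1-\epsilon)x$. Integrating over $s$ and $G$ gives
$$\mathbb E[U(Y)]\geq(1-\epsilon)\,\mathbb E[\langle\mathbf w,\mathbf y_Z\rangle;\ \pi_Z\leq\epsilon Np_Z].$$
Jensen's inequality gives $\mathbb E(\langle\mathbf w,\mathbf y_z\rangle-s)_+\leq\mathbb E(\mu w^{(1)}-s)_+=\mu e^{-s/\mu}$. The omitted event therefore contributes at most $sq+n\mu e^{-s/\mu}$. Take $s=\mu\log(n/q)$. ∎

**Lemma A.6 (Thinning).** Let $\epsilon\le1/8$ and $N\geq N_0(\epsilon)$, and let $Y\subset\mathbb R^M_{\geq0}$ have at most $N^{1+\epsilon}$ points. Draw $N$ independent weight vectors and keep the best point of $Y$ for each. The points kept have expected utility at least $(1-5\epsilon)U(Y)$.

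*Proof.* Take $\vartheta=1-3\epsilon$, $\gamma=\epsilon$ and $n=N^{1+\epsilon}$. Let $\mathbf y_Z$ be the best point for $\tilde{\mathbf w}$, and put $\mathbf w=|\mathbf g|^2$. By (3), $\mathbb E\langle\mathbf w,\mathbf y_Z\rangle\geq\vartheta U(Y)$. For large $N$, we have $n^{\vartheta+2\gamma}=N^{1-\epsilon^2}\leq\epsilon N$. By Lemma A.4, we may apply Lemma A.5 with $G=\mathbf g$, $q=n^{-\epsilon^2}$, $\mu=U(Y)$ and $p$ the law of $Z$. The claim follows because $q\log(en/q)\to0$. ∎

### A.3 Proof of Lemma 4.1

Suppose that $\mathbf v'\in Q$ and $\mathbf v'\preceq\mathbf y'\in\mathbb Y$. In every round,
$$\langle\mathbf c,\mathbf y\rangle\geq\alpha\langle\mathbf c,\mathbf y'\rangle\geq\alpha\langle\mathbf c,\mathbf v'\rangle\geq\alpha\langle\mathbf c,\mathbf v\rangle,$$
which proves (i).

In a round that does not reject, $\langle\mathbf c,\alpha\mathbf v-\mathbf y\rangle\leq0$ and $\|\alpha\mathbf v-\mathbf y\|_2\leq3V$. So $\|\mathbf c\|_2^2$ grows by at most $9V^2$. The final $\mathbf c$ dominates the sum of the vectors $\alpha\mathbf v-\mathbf y$. The averages over the rounds thus satisfy
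$$\alpha\bar{\mathbf v}\preceq\bar{\mathbf y}+\mathbf c/n_0,\qquad\|\mathbf c/n_0\|_2\leq3V/\sqrt{n_0}\leq\alpha\epsilon V/\sqrt{2M}.$$
Since $\mathbb E\|\mathbf w\|_2\leq\sqrt{2M}$, the averages $\bar{\mathbf y}$ associated with $Y$ have utility at least $\alpha(U(Y)-\epsilon V)$. The utility is convex in each point separately. We can therefore replace these averages, one at a time, by points of $\mathcal L$ without decreasing it. ∎

### A.4 Proof of Proposition 4.2

**Running time.** A child has at most $V/\delta=H\ell$ more objectives than its parent. So every processed node has $|B|\leq b$, and there are at most $2^{b+b/\epsilon}=P^{O(1)}$ choices of $\mathbf k$. Each guess uses at most $1+nM$ tests and creates at most $n$ children. The depth is constant, which proves the bound on the number of steps.

Now assume (1), and let $\mathbf y_1,\dots,\mathbf y_P\in\mathbb Y$ attain $U_P^*$. Each of these points has $L^1$-norm at most $V$.

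**The root.** Suppose that the guess $(\mathbf 0,\bar\tau,0)$ at the root is saturated. Then $P$ distinct vectors $\bar\tau\mathbf 1_T$ are certified. Their utility is at least $\bar\tau\ell=V$ by Lemma A.3, and Lemma 4.1(ii) proves the proposition.

We may therefore assume that this guess is not saturated. For $\mathbf y\in\mathbb Y$, let $B_1=\{m:y^{(m)}\geq\bar\tau\}$. By Lemma 4.1(i) and induction on size, every subset of $B_1$ is tested and accepted. So $B_1$ is a child of the root.

**Following one optimal point.** Fix $\mathbf y=\mathbf y_i$. We construct a path $B_1\subseteq B_2\subseteq\dots\subseteq B_{2H^2+1}$ in the tree. At $B_d$, round the three quantities
$$\mathbf y\mathbf 1_{B_d},\qquad\|\mathbf y\mathbf 1_{[M]\setminus B_d}\|_\infty,\qquad\|\mathbf y\mathbf 1_{[M]\setminus B_d}\|_1$$
down to their grids. This gives a guess $(\mathbf k,\tau,\mu)$ with $\tau\leq\bar\tau-\delta$. Let $T^*=\{m\notin B_d:y^{(m)}\geq\tau\}$. For every $T\subseteq T^*$, the polytope $Q_T$ contains $\mathbf k+\mathbf y\mathbf 1_{[M]\setminus B_d}\preceq\mathbf y$, so it is accepted if tested.

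If the guess is saturated, let $B_{d+1}$ be its child. Otherwise, $\tau>0$ and $T^*$ is accepted. We then take $B_{d+1}=B_d\cup T^*$, and the rounded height strictly decreases.

Both $\tau$ and $\mu$ are non-increasing along the path. The pair $(\tau,\mu)$ therefore changes in at most $H-1+1/\epsilon<2H$ of the $2H^2$ steps. Hence there are $H$ consecutive steps in which it does not change, and all their guesses are saturated.

Let $(\tau_i,\mu_i)$ be the common value in these steps. Let $B$ and $\mathbf k_i$ be the set and the guessed vector in the first of them. Denote the members of the $H$ families by $\mathbf z_{i,a,j}$, for $a\in[H]$ and $j\in[n]$. They have the following properties.

(a) Every $\mathbf k_i+\mathbf z_{i,a,j}$ is certified, since the guessed vectors increase along the path. Also, $\mu_i\leq\|\mathbf z_{i,a,j}\|_1\leq V$.

(b) The average $\bar{\mathbf z}_i$ of all $Hn$ members satisfies $\|\bar{\mathbf z}_i\|_\infty\leq\delta+\bar\tau/H=2\delta$. Indeed, once a family average exceeds $\delta$ in some coordinate, all later families vanish there.

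(c) If $\tau_i>0$, then the members of each family dominate the vectors $\tau_i\mathbf 1_T$ for $n$ distinct sets $T$, each of size at most $H\ell$.

**Bounding the optimum.** Write $\mathbf y_i=\mathbf k_i+\mathbf r_i+\mathbf d_i$, where $\mathbf r_i$ is the part of $\mathbf y_i$ outside $B$ and $\mathbf d_i$ is the rounding error on $B$. Then
$$\|\mathbf r_i\|_\infty\leq\tau_i+\delta\le\bar\tau,\qquad\|\mathbf r_i\|_1\leq\mu_i+\epsilon V,\qquad\|\mathbf d_i\|_\infty\leq\delta,\qquad\|\mathbf d_i\|_1\leq\epsilon V.$$
Lemma A.1 gives $U(\{\mathbf d_i\}_i)\leq3\epsilon V$, so $U_P^*\leq U(\{\mathbf k_i+\mathbf r_i\}_i)+3\epsilon V$.

Apply Lemma A.2 with heights $\tau_i+\delta$, and put $t_i=\lfloor\min(\zeta_i,\ell)\rfloor$. We have
$$(\tau_i+\delta)\zeta_i\leq\tau_it_i+\delta\ell+\bar\tau\big(1+(\zeta_i-\ell)_+\big),\qquad\mathbb E\max_i(\zeta_i-\ell)_+\leq Pe^{-\ell}=1.$$
For large $P$, $\beta(\delta\ell+2\bar\tau)\leq\epsilon V$. Consequently,
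$$\kappa(\beta)U_P^*\leq W+5\epsilon V,\qquad W:=\mathbb E\max_i\big(\langle\mathbf w,\mathbf k_i\rangle+\mu_i+\beta\tau_it_i\big). \tag{4}$$
It remains to find $N$ certified vectors whose utility is nearly $W$.

**A random certified vector.** We reserve a small random set of objectives for choosing a member of a family. This makes the choice of member independent of the weights used to choose $i$. Take the following independent objects:

- a set $R$ that contains each objective independently with probability $\epsilon$;
- a copy $\mathbf w'$ of the exponential weights, and the variables $t_1,\dots,t_P$;
- a uniform index $a\in[H]$;
- the Gaussian vectors $\mathbf g$ and $\mathbf g^\circ$.

Let $\mathbf w$ equal $|\mathbf g|^2$ on $R$ and $\mathbf w'$ on its complement $R^c$. Given $R$, its entries are independent standard exponentials.

Let $I$ be the first index that maximises $\langle\mathbf w',\mathbf k_i\rangle+\mu_i+\beta\tau_it_i$. Put
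$$t=t_I,\qquad\vartheta=\beta t/\log n\leq\beta/H^2\leq\epsilon,$$
and define $\tilde{\mathbf w}$ by (2). Given $\mathcal H=(\mathbf w',t_1,\dots,t_P,a)$, the vector $\tilde{\mathbf w}$ has independent standard exponential entries and is independent of $R$.

Define $\mathbf w^\sharp$ coordinatewise by
$$e^{-w^\sharp}=\epsilon e^{-\tilde w}\ \text{ on }R,\qquad e^{-w^\sharp}=\epsilon+(1-\epsilon)e^{-\tilde w}\ \text{ on }R^c.$$
Given $\mathcal H$, its entries are again independent standard exponentials, and $\tilde{\mathbf w}\mathbf 1_R\succeq\mathbf w^\sharp-\log(1/\epsilon)\mathbf 1$.

Apply Lemma A.3 to $\mathbf w^\sharp$ and the indicator vectors of the sets in (c). For each family, this gives a uniformly distributed index $j_{i,a}(R,\tilde{\mathbf w})\in[n]$ with
$$\mathbb E\langle\tilde{\mathbf w}\mathbf 1_R,\mathbf z_{i,a,j_{i,a}}\rangle\geq\tau_i\big(\log n-H\ell\log(1/\epsilon)\big)\geq(1-\epsilon)\tau_i\log n. \tag{5}$$
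If $\tau_i=0$, then any uniformly distributed function of $\tilde{\mathbf w}$ will do. Finally, set
$$j=j_{I,a}(R,\tilde{\mathbf w}),\qquad Z=(I,t,a,j),\qquad\mathbf z=\mathbf z_{I,a,j},\qquad\mathbf v_Z=\mathbf k_I+\mathbf z .$$

**Its expected value.** By (3),
$$\mathbb E[\mathbf w\mid\mathcal H,R,\tilde{\mathbf w}]=\mathbf w'\mathbf 1_{R^c}+(1-\vartheta)\mathbf 1_R+\vartheta\tilde{\mathbf w}\mathbf 1_R .$$
The inner product of the right-hand side with $\mathbf v_Z$ is at least
$$\langle\mathbf w'\mathbf 1_{R^c},\mathbf k_I\rangle+(1-\epsilon)\|\mathbf z\|_1+\vartheta\langle\tilde{\mathbf w}\mathbf 1_R,\mathbf z\rangle-\langle\mathbf 1-\mathbf w',\mathbf z\mathbf 1_{R^c}\rangle .$$
By (a) and (5), the first three terms have conditional mean, given $\mathcal H$, at least
$$(1-\epsilon)\big(\langle\mathbf w',\mathbf k_I\rangle+\mu_I+\beta\tau_It\big).$$

For the last term, note that the conditional law of $(a,R,\tilde{\mathbf w})$ given $(\mathbf w',t_1,\dots,t_P)$ is fixed. So the conditional mean of $\mathbf z\mathbf 1_{R^c}$ is $\hat{\mathbf z}_I$, for deterministic vectors $\mathbf 0\preceq\hat{\mathbf z}_i\preceq\bar{\mathbf z}_i$. By (b) and Lemma A.1,
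$$\mathbb E\langle\mathbf 1-\mathbf w',\hat{\mathbf z}_I\rangle\leq\sqrt{4\delta V\ell}=2\epsilon V.$$
Therefore,
$$\mathbb E\langle\mathbf w,\mathbf v_Z\rangle\geq(1-\epsilon)W-2\epsilon V. \tag{6}$$

**Passing to a small set.** Condition on $R$ in this paragraph. Then $G=(\mathbf w',\mathbf g)$ determines $\mathbf w$. Let $p_{i,a}$ be the law of $j_{i,a}(R,\tilde{\mathbf w})$. Let $\pi^{i,s,a}$ be its conditional law given $\mathbf g$ when the noise parameter is $\beta s/\log n$. By independence,
$$\pi_{(i,s,a,j)}:=\mathbb P[Z=(i,s,a,j)\mid G]=\mathbb P[I=i,\,t_i=s\mid\mathbf w']\,\frac{\pi^{i,s,a}_j}{H}\leq\frac{e^{-s}\pi^{i,s,a}_j}{H}.$$

Apply Lemma A.4 conditionally on $\mathcal H$, with $\gamma=\epsilon^5/4$. Outside an event of probability $q=n^{-\gamma^2}$,
$$\pi^{I,t,a}_j\leq e^{\beta t}P^{\epsilon/2}p_{I,a}(j).$$
Define a probability vector by
$$p_{(i,s,a,j)}=\frac{p_{i,a}(j)}{P(\lfloor\ell\rfloor+1)H}.$$
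Since $t\leq\ell$, outside the same event we have, for large $P$,
$$\pi_Z\leq(\ell+1)P^{\beta+\epsilon/2}p_Z\leq\epsilon\lfloor N^{1+\epsilon}\rfloor\,p_Z .$$

Now apply Lemma A.5 with $\lfloor N^{1+\epsilon}\rfloor$ draws. The index $Z$ has $P^{O(1)}$ values, $\|\mathbf v_Z\|_1\leq2V$, and $q$ is a fixed negative power of $P$. So the error term is at most $\epsilon V$ for large $P$.

**Conclusion.** Averaging over $R$ and using (6), some set of at most $N^{1+\epsilon}$ certified vectors has utility at least $(1-2\epsilon)W-3\epsilon V$. By Lemma A.6 and (4), it has a subset of at most $N$ vectors with utility at least
$$(1-7\epsilon)W-3\epsilon V\geq\kappa(\beta)U_P^*-15\epsilon V .$$
Lemma 4.1(ii) completes the proof. ∎

### A.5 Proof of Lemma 4.3

Let $\mu=U_1^*(\mathcal L)$. Draw $J$ uniform weights on the simplex and set
$$\hat U(Y)=\frac MJ\sum_{j=1}^J\max_{\mathbf y\in Y}\langle\boldsymbol\theta_j,\mathbf y\rangle.$$
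Each maximum lies in $[0,\mu]$. Take $J=\lceil M^2(|\mathcal L|+\log(2/\epsilon))/\epsilon^2\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ we have $|\hat U(Y)-U(Y)|\leq\epsilon\mu$ for all $Y\subseteq\mathcal L$.

If $N$ is below a constant depending on $\epsilon$, then maximise $\hat U$ over all subsets of at most $N$ points. Otherwise, take $\lceil N\log(1/\epsilon)\rceil\leq N^{1+\epsilon}$ greedy steps for $\hat U$. On the event above, the greedy guarantee gives a set of utility at least $(1-3\epsilon)U_N^*(\mathcal L)$. Apply Lemma A.6 to this set. In both cases, the expected ratio is at least $(1-\epsilon)(1-3\epsilon)(1-5\epsilon)\geq1-9\epsilon$. ∎

### A.6 Proof of Proposition 3.3

Use the parameters of Section 4.2. For every $B$ with $|B|\leq H\ell$, and every $\mathbf k$ and $\mu$ allowed in a guess at $B$, test
$$\{\mathbf k+\mathbf z:\ \mathbf 0\preceq\mathbf z\preceq\delta\mathbf 1_{[M]\setminus B},\ \ \mu\leq\|\mathbf z\|_1\leq V\}.$$
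There are $M^{O(\log P)}$ tests.

Assume (1). For an optimal point $\mathbf y_i$, take $B=\{m:y_i^{(m)}>\delta\}$, and decompose $\mathbf y_i=\mathbf k_i+\mathbf r_i+\mathbf d_i$ as in Appendix A.4. Let $\mu$ be $\|\mathbf r_i\|_1$ rounded down. The corresponding test accepts and returns some $\mathbf k_i+\mathbf z_i$. We have
$$\langle\mathbf w,\mathbf y_i-\mathbf k_i-\mathbf z_i\rangle\leq\langle\mathbf w,\mathbf d_i\rangle+\langle\mathbf w-\mathbf 1,\mathbf r_i\rangle+\langle\mathbf 1-\mathbf w,\mathbf z_i\rangle+\epsilon V .$$
The vectors $\mathbf d_i$, $\mathbf r_i$ and $\mathbf z_i$ have entries at most $\delta$. By Lemma A.1, the expected maximum of the right-hand side over $i$ is at most $8\epsilon V$. Lemma 4.1(ii) gives $U_P^*(\mathcal L)\geq\alpha(U_P^*-9\epsilon V)$. Apply Lemma 4.3 with $N=P$, and rescale $\epsilon$. ∎

### A.7 Proof of Theorem 3.1

Choose the internal accuracy parameter sufficiently small in terms of $\beta$ and the required error. If $P\geq P_0$, then combine (1), Proposition 4.2 and Lemma 4.3. If $P<P_0$, then Proposition 3.3 gives a stronger guarantee, and it takes polynomially many steps because $P_0$ is a constant. ∎

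### A.8 Proof of Theorem 3.2

**The instance.** Fix a small $\eta>0$ whose reciprocal is an integer. Put
$$x=e^{1/\beta},\qquad h=\Big\lceil\frac{\ell}{x-1-\log x}\Big\rceil,\qquad t=\lceil\eta h\rceil,\qquad M=Ph .$$
Partition $[M]$ uniformly at random into blocks $A_1,\dots,A_P$ of size $h$. Let $\mathbb Y$ consist of the *planted* vectors $\mathbf 1_{A_i}$ and all the *decoys* $\mathbf 1_T+\eta\mathbf 1_S$ with $|T|=t$ and $|S|=h/\eta$. By symmetry, $U_P^*$ does not depend on the partition.

**Utilities.** The sums $\langle\mathbf w,\mathbf 1_{A_i}\rangle$ are independent. By Cramér's theorem, for fixed $1<x'<x$, each exceeds $x'h$ with probability $e^{-(x'-1-\log x'+o(1))h}$. This probability times $P$ tends to infinity. Hence $U_P^*\geq(x-o(1))h$.

By Lemma A.1, applied to the two parts of a decoy separately, any $N$ decoys have utility at most
$$\big(t+\sqrt{2t\beta\ell}+\beta\ell\big)+\big(h+\sqrt{2\eta h\beta\ell}+\eta\beta\ell\big)=h+\beta\ell+O(\sqrt\eta)\,h ,$$
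where the implied constant depends only on $\beta$. Moreover,
$$h+\beta\ell\leq\beta(x-1)h=\kappa(\beta)\,xh.$$
For small $\eta$ and large $P$, any $N$ decoys therefore have utility at most $(\kappa(\beta)+\epsilon/2)U_P^*$.

**The oracle.** For a query $\mathbf c\succeq\mathbf 0$, let $T$ and $S$ index its $t$ and $h/\eta$ largest entries, with ties broken by index. The oracle returns $\mathbf 1_T+\eta\mathbf 1_S$ whenever this vector is optimal, and otherwise returns any optimum. This vector is always the best decoy. If $|A_i\cap S|\leq t$, then
$$\langle\mathbf c,\mathbf 1_{A_i}\rangle\leq\langle\mathbf c,\mathbf 1_T\rangle+h\min_{m\in S}c^{(m)}\leq\langle\mathbf c,\mathbf 1_T+\eta\mathbf 1_S\rangle .$$
Call the query *revealing* if $|A_i\cap S|>t$ for some $i$. Every other query receives its best decoy. A fixed query is revealing with probability at most
$$P\binom ht\Big(\frac{|S|}M\Big)^t\leq P\,2^h(\eta P)^{-t}=e^{-\Omega(\ell^2)}.$$

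**The algorithm.** Fix the algorithm's random choices, and append its outputs as at most $N$ further queries. A planted output would be a revealing query, since $h>t$. Run the algorithm against the oracle that always returns the best decoy. The resulting queries do not depend on the partition, and the true run is identical unless one of them is revealing.

Since $\log M\sim\ell$, a union bound shows that this has probability $o(1/N)$ when $c$ is small enough. Any output has utility at most $NU_P^*$. So the expected utility, averaged over the partition and the algorithm's choices, is at most $(\kappa(\beta)+\epsilon/2+o(1))U_P^*$. Some fixed partition does no better than this average. ∎

**Remark A.1 (Other weight distributions).** Take $\beta=1$ in this construction, and let the weights be uniform on the vertices of the simplex. The planted set then has R2 utility one, whereas any $P$ decoys have R2 utility at most $t/h+\eta=2\eta+o(1)$. The query argument is unchanged. As $\eta$ is arbitrary, polynomially many calls give no constant ratio for this distribution.

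### A.9 Proof of Proposition 3.4

Run the tests with $\epsilon=0.01$, and put $\tau=0.22V/\ell$. Starting from $\mathbf u=\mathbf 0$, test the singletons $\{\tau\mathbf u\}$ for non-negative integer vectors with $\tau\|\mathbf u\|_1\leq V$. Whenever $\mathbf u$ is accepted, test the untested vectors obtained by adding one to a single coordinate. Stop once $P$ vectors are accepted or nothing remains. This uses $O(MP)$ tests for each $V$, which gives the stated number of calls.

Assume (1). There are three cases.

1. If $U_1^*\geq0.22V$, then the answer to $\mathbf c=\mathbf 1$ has utility at least $0.22\alpha V$.
2. If $P$ vectors are accepted, then their utility is at least $\tau\ell=0.22V$ by Lemma A.3.
3. Otherwise, $\tau\lfloor\mathbf y/\tau\rfloor$ is accepted for every $\mathbf y\in\mathbb Y$. The rounding errors of an optimal set have entries at most $\tau$ and $L^1$-norms at most $0.22V$. By Lemma A.1, their utility is at most $0.22(2+\sqrt2)V<0.76V$. So the accepted vectors, of which there are fewer than $P$, have utility at least $U_P^*-0.76V\geq0.22V$.

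Using Lemma 4.1(ii) in the last two cases, we always have $U_P^*(\mathcal L)\geq0.21\alpha U_P^*$. Lemma 4.3 with $N=P$ and $\epsilon=1/200$ completes the proof. ∎
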